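# Weight-Rounding Error in Two-Layer Neural Networks: Near-Linear Inapproximability and a Matching Bound for Separated Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding the weights of a trained neural network saves energy, but it also changes the output. Šíma and Vidnerová proved that computing the maximum of this error over the unit cube is NP-hard for two-layer ReLU networks. We prove that for two-layer networks with $N$ weights it is NP-hard even to approximate this maximum within a factor of $N^{1-\varepsilon}$, for every $\varepsilon>0$. This holds for any fixed number of retained fractional bits, no matter which weights are rounded up and which down. We also give a polynomial-time upper bound that overestimates the maximum error of a two-layer network by a factor of $O(N\log^2N)$ under either of two assumptions. The first is that the hidden weights and biases have a fixed precision before and after rounding. The second is that the directions of the hidden weight vectors are separated by a constant, and the rounding is small relative to this constant. The hard instances satisfy both assumptions. Hence, unless P = NP, the best polynomial-time approximation factor in each of these two classes is $N^{1\pm o(1)}$.

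**Keywords:** Neural networks · Weight rounding · Maximum error bounds · Hardness of approximation · Approximation algorithms.

## 1 Introduction

Neural networks (NNs) are often deployed with fewer bits per weight than were used in training, which makes both arithmetic and memory access cheaper. The rounded network computes a different function. A test set reveals this difference only at finitely many points, whereas a guarantee requires a bound on the whole input domain.

Šíma and Vidnerová [12] studied the maximum $L_1$ error caused by a given weight rounding over the inputs from $[0,1]^n$. They proved that the maximum output of a two-layer ReLU network is NP-hard to compute, even if its output excitation is nonnegative. By rounding all output weights to zero, they obtained the same result for the maximum error. They also estimated this error from above by interval propagation, and from below by their AppMax method, which solves linear programs around data points. Their hardness result concerns the exact maximum and leaves open how accurate an efficient estimate can be. In this paper, we address this question for two-layer NNs with $N$ weights (Section 2).

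First, we define an upper bound on the maximum error that can be computed in polynomial time (Section 3). It estimates a neuron jointly with its rounded copy when the two are close, and separately otherwise.

Next, we strengthen both hardness results of [12] to inapproximability within a factor of $N^{1-\varepsilon}$ for every $\varepsilon>0$ (Section 4). For the maximum output, this holds even if all hidden weights are $\pm1$ and all output weights are $1$. For the maximum error, it holds even if the rounding removes only the last two bits, regardless of the direction in which each weight is rounded.

Finally, we prove that the exponent $1$ is optimal in two classes of instances (Section 5). Our upper bound is within a factor of $O(\kappa^{-1}N\log^2(N/\kappa))$ of the maximum error, where $\kappa$ measures the separation of the hidden neurons. This parameter is a constant if the hidden layer has a fixed precision in both networks. It is also a constant for weights of any precision, provided that the original hidden weight vectors have directions separated by a constant and the rounding is sufficiently fine. In both classes, a randomized algorithm also finds an input whose error is within a factor of $O(N\log^2N)$ of the maximum. We do not prove a near-linear factor without a separation assumption.

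Related studies show that exact verification is hard for the equivalence of two NNs up to a given tolerance [14] and for quantized NNs [1]. Froese, Grillo, and Skutella [7] proved that it is NP-hard to decide whether a two-layer NN without biases attains a positive value. The maximum of a *signed* output cannot be approximated within any factor [6]. These results do not carry over to the error of two-layer NNs, which is an absolute value and also counts large negative values. Indeed, testing whether such a network is identically zero takes polynomial time [7]. The strongest earlier inapproximability of the two-layer error that we know of is a constant factor. It follows by combining the reduction in [12] with the representation of Max-Cut by a nonnegative NN, as described in [13].

Our reduction starts from the hardness of independent sets [8, 15], which Jordan and Dimakis [9] used for Lipschitz constants of NNs. We amplify the gap in the manner of graph products [2]. Our upper bound pairs each neuron with its rounded copy, as in differential verification [10]. Its analysis combines quantitative versions of two known ideas: a neuron can be detected by its kink [4], and a ridge function can be eliminated by using directions along which it is constant [5]. Separation of weight vectors was used in [3] to study the inverse stability of NN parameters.

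## 2 A Formal Model of Two-Layer NNs and Weight Rounding

We use the model of [12] with two layers. A NN $\mathcal N$ receives an input $x\in K=[0,1]^n$. Its hidden neuron $j$ has the excitation $\xi_j(x)=w_j\cdot x+w_{j0}$ and the state $R(\xi_j(x))$, where $R(t)=\max(0,t)$. The excitations of its $m$ output neurons form the vector

$$f(x)=c_0+\sum_j c_jR(\xi_j(x)),\qquad c_0,c_j\in\mathbb R^m .$$

The architecture is a connected graph, and missing edges have weight zero. The *size* $N\ge\max(n,2)$ is the number of weights, including biases, that are present in the architecture.

A *weight rounding* is any change of these weights. It produces a NN $\widetilde{\mathcal N}$ with the same architecture, whose parameters are marked by a tilde. Writing $\|\cdot\|$ for the $L_1$ norm on $\mathbb R^m$, we define

$$F=f-\widetilde f,\qquad E(x)=\|F(x)\|,\qquad E_{\max}=\max_{x\in K}E(x).$$

In computational statements, all parameters are rational numbers written in binary. To *approximate $E_{\max}$ within a factor of $Q$* means to compute $U$ such that $E_{\max}\le U\le QE_{\max}$.

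An affine function is *crossing* if it takes both signs on $K$. If $\ell$ is not crossing, then $R(\ell)$ is affine on $K$. Moreover, $R(-\ell)=R(\ell)-\ell$ and $R(\alpha\ell)=\alpha R(\ell)$ for $\alpha>0$. Up to an affine summand, we can therefore discard the excitations that are not crossing, rescale the others by nonzero factors, and merge proportional ones. These operations give representations

$$F=\text{an affine function}+\sum_{\ell\in\mathcal L}c_\ell R(\ell)\quad\text{on }K, \tag{1}$$

where the functions in $\mathcal L$ are crossing and have at most $2N$ nonzero coefficients in total.

Let $0<\kappa\le1$, and let $\lambda(x)=u\cdot x+u_0$ and $\ell(x)=w\cdot x+w_0$ be nonconstant. We say that $\lambda$ is *$\kappa$-far* from $\ell$ if one of the following conditions holds:

$$\|u-\alpha w\|_\infty\ge\kappa\|u\|_\infty\quad\text{for every }\alpha\in\mathbb R, \tag{2}$$

$$\lambda-\alpha\ell\text{ is a constant of absolute value at least }\kappa\|u\|_\infty\text{ for some }\alpha\in\mathbb R. \tag{3}$$

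Both conditions are preserved when $\lambda$ or $\ell$ is multiplied by a nonzero number.

A representation (1) is *$\kappa$-separated* if it comes with a partition of $\mathcal L$ into *groups* of one or two members such that:

1. Each group has a *pivot* $p$. In each of its members, the coefficient of $x_p$ is $1$, and the coefficients of $x_1,\dots,x_n$ have absolute values at most $2$.
2. Every convex combination of the members of a group is $\kappa$-far from every member of any other group.

**Lemma 1.** *A $\kappa$-separated representation can be computed in polynomial time in each of the following cases, for arbitrary output weights of $\mathcal N$ and $\widetilde{\mathcal N}$.*

*(a) Bounded precision. Every hidden excitation of $\mathcal N$ and $\widetilde{\mathcal N}$ is a multiple of an affine function with an integer bias and integer weights from $[-W,W]$, where $W\ge1$. Then $\kappa=1/(2W^2)$.*

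*(b) Separated directions. The vectors $w_j$ are nonzero and, for some $0<\gamma\le1$,*

$$\|w_l-\alpha w_j\|_\infty\ge\gamma\|w_l\|_\infty\ \text{ for all }l\ne j,\ \alpha\in\mathbb R,\qquad \|\widetilde w_j-w_j\|_\infty\le\tfrac{\gamma}{8}\|w_j\|_\infty\ \text{ for all }j .$$

*Then $\kappa=\gamma/2$, for arbitrary biases.*

*Proof.* (a) Discard the excitations that are not crossing, merge proportional ones, and let each remaining function form its own group. Dividing it by its weight of largest absolute value ensures condition 1.

We check condition 2 on the integer representatives $\lambda$ and $\ell$. If $u$ and $w$ are not parallel, then there are indices $i,i'$ such that for every $\alpha$,

$$1\le|u_iw_{i'}-u_{i'}w_i|=|(u-\alpha w)_iw_{i'}-(u-\alpha w)_{i'}w_i|\le2W\|u-\alpha w\|_\infty .$$

This gives (2). If $u=\alpha w$, choose $p$ with $w_p\ne0$. The constant $\lambda-\alpha\ell=(u_0w_p-u_pw_0)/w_p$ is nonzero, so its absolute value is at least $1/W$. This gives (3).

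(b) Rescale $\xi_j$ and $\widetilde\xi_j$ by a common factor so that $w_{jp}=\|w_j\|_\infty=1$ for some $p$. Then $\widetilde w_{jp}\ge7/8$. The $j$th group consists of those of $\xi_j$ and $\widetilde\xi_j/\widetilde w_{jp}$ that are crossing. Equal functions are merged and empty groups are omitted. All weights have absolute values at most $9/7$, so condition 1 holds.

Up to scaling, condition 2 concerns vectors $u,w$ with $\|u-w_l\|_\infty\le\gamma/8$ and $\|w-w_j\|_\infty\le\gamma/8$ for some $l\ne j$. For $|\alpha|\le2$ we have $\|u-\alpha w\|_\infty\ge\gamma-3\gamma/8$. For $|\alpha|>2$ we have $\|u-\alpha w\|_\infty\ge14/8-9/8$. In both cases, $\|u-\alpha w\|_\infty\ge5\gamma/8\ge(\gamma/2)\|u\|_\infty$. □

Case (a) holds with a constant $W$ whenever both hidden layers are stored in fixed finite number formats.

## 3 A Worst-Case Error Bound for Weight Rounding

Fix a $\kappa$-separated representation of $F$. Let $r$ be the least positive integer such that

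$$2^r\ge10^7r^2N/\kappa,\qquad\text{and let}\qquad\eta=\frac{\kappa}{2600\,r^2}. \tag{4}$$

Thus $r=O(\log(N/\kappa))$. Denote the center of $K$ by $o$, the unit vectors by $e_1,\dots,e_n$, and the box $z+[-\rho,\rho]^n$ by $B(z,\rho)$.

Consider a member $\ell(x)=w\cdot x+w_0$ of a group with pivot $p$. The other member $\ell'$, if it exists, is called its *partner*. Write $c=c_\ell$ and $c'=c_{\ell'}$. When we work with $\ell$, we change the signs of both $\ell$ and $\ell'$ if necessary so that $\ell(o)\le0$. This affects only the affine summand in (1). Let $e=\pm e_p$ be the direction for which $\ell(x+te)=\ell(x)+t$. Define

$$H=\{x\in K\mid\ell(x)=0\},\qquad\theta=\frac12-\frac{|\ell(o)|}{\|w\|_1},\qquad z_0=o+\left(\tfrac12-\theta\right)s,$$

where $s\in\{-1,0,1\}^n$ is the sign vector of $w$. Since $\ell$ is crossing, we have $0<\theta\le1/2$, and

$$z_0\in H,\qquad B(z_0,\theta)\subseteq K,\qquad\max_K\ell=\theta\|w\|_1 . \tag{5}$$

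If $\ell$ has a partner, then $\delta=\ell'-\ell$ is constant along $e$. The quantity $D=\max_H|\delta|$ can be computed by linear programming. We say that $\ell$ is *close* to its partner if $D\le\eta\theta$.

We now divide $F$ into *pieces* $g$, each having a *principal function* $\ell$ and a *value* $v$. If some member of a group is close to its partner, we choose one such member as $\ell$. The group then forms one *double piece*,

$$g=cR(\ell)+c'R(\ell'),\qquad v=\theta\|c+c'\|+D\|c\| .$$

Otherwise, each member $\ell$ of the group, with its own choice of sign, forms a *single piece*,

$$g=cR(\ell),\qquad v=\theta\|c\| .$$

Let $k\ge1$ be the number of inputs that have a nonzero coefficient in the one or two functions of a piece. Indexing the pieces by $j$, we obtain

$$F=a+\sum_jg_j,\qquad a(x)=a(o)+\sum_{i=1}^na_i\left(x_i-\tfrac12\right),\qquad\sum_jk_j\le2N .$$

Our error bound, which is computable in polynomial time, is

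$$U=\|a(o)\|+\frac12\sum_{i=1}^n\|a_i\|+12V,\qquad\text{where }V=\sum_jk_jv_j . \tag{6}$$

To analyze it, we call $\Phi(x)=A(x)\,\mathbf 1[\lambda(x)>0]$ an *atom* if $A:\mathbb R^n\to\mathbb R^m$ and $\lambda:\mathbb R^n\to\mathbb R$ are affine. Its *height* is $\sup_K\|\Phi\|$.

**Lemma 2.** *Every piece is an average of atoms $\Phi$ in which $\lambda$ is, up to sign, a convex combination of the members of its group, and*

$$\|\Phi(x)\|\le6v\,\omega(x)\quad\text{for }x\in K,\qquad\text{where }\omega(x)=\max\big(1,\ell(x)/\theta\big). \tag{7}$$

*In particular, these atoms have height at most $12kv$.*

*Proof.* A single piece is itself such an atom. For a double piece, we first show that

$$|\delta(x)|\le D\left(1+2|\ell(x)|/\theta\right)\quad\text{for }x\in K. \tag{8}$$

This is clear if $\ell(x)=0$. Otherwise, choose $y=z_0\pm\theta e\in K$ so that $\ell(y)=\pm\theta$ and $\ell(x)$ have opposite signs. The point $x'=(\theta x+|\ell(x)|y)/(\theta+|\ell(x)|)$ lies in $H$, and $\delta(y)=\delta(z_0)$. Hence

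$$\theta\,\delta(x)=(\theta+|\ell(x)|)\,\delta(x')-|\ell(x)|\,\delta(z_0),$$

which proves (8).

Since $g=(c+c')R(\ell')-c\,(R(\ell')-R(\ell))$, we can write

$$g=\frac12\Big(2(c+c')\,\ell'\,\mathbf 1[\ell'>0]\Big)+\frac12\int_0^1\Big(-2c\,\delta\,\mathbf 1[\ell+\mu\delta>0]\Big)\,d\mu .$$

If one of these atoms is nonzero at $x\in K$, then $\ell(x)+\mu\delta(x)>0$ for some $\mu\in[0,1]$. If also $\ell(x)<0$, then (8) and $D\le\theta/4$ give $|\ell(x)|<\theta/4+|\ell(x)|/2$, so that $|\ell(x)|<\theta/2$. Thus $|\ell(x)|\le\theta\omega(x)$ for either sign of $\ell(x)$. By (8), we get $|\delta(x)|\le3D\omega(x)$ and $|\ell'(x)|\le2\theta\omega(x)$, which proves (7). Finally, $\omega\le2k$ on $K$ by (5). □

Let $E_0$ be the maximum error on the set $T_0=\{o\}\cup\{o\pm e_i/2\mid1\le i\le n\}$.

**Lemma 3.** $E_{\max}\le U\le(n+1)E_0+36V$.

*Proof.* The first inequality follows from Lemma 2. For the second, every principal function satisfies $\ell(o)\le0$ and

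$$\ell(o\pm e_i/2)\le-\left(\tfrac12-\theta\right)\|w\|_1+\tfrac12|w_i|\le\theta|w_i|\le2\theta .$$

By (7), we have $\|g_j\|\le12v_j$ on $T_0$, which gives $\|a(o)\|\le E_0+12V$. Furthermore, $a_i=a(o+e_i/2)-a(o-e_i/2)$, and a piece that does not depend on $x_i$ takes the same value at these two points. Therefore $\|a_i\|\le2E_0+24\sum v_j$, where the sum runs over the pieces that depend on $x_i$. Summing over $i$ yields $\frac12\sum_i\|a_i\|\le nE_0+12V$. □

## 4 Approximating the Maximum Error Within $N^{1-\varepsilon}$ is NP-hard

Let $\alpha(G)$ be the size of a largest independent set in a graph $G$ with $\nu$ vertices. We use the theorem of Håstad [8], as derandomized by Zuckerman [15]: *for every fixed $0<\varepsilon_0<1/2$, it is NP-hard to distinguish graphs with $\alpha(G)\le\nu^{\varepsilon_0}$ from graphs with $\alpha(G)\ge\nu^{1-\varepsilon_0}$.*

A network with one hidden neuron per vertex may need about $\nu^2$ weights to encode $G$, which would halve the exponent. We therefore assign neurons to sets of vertices. This raises the gap to a high power, while each neuron still has only $O(\nu)$ weights.

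**Theorem 1.** *For every $0<\varepsilon<1$, it is NP-hard to approximate the maximum output of a two-layer NN of size $N$ within a factor of $N^{1-\varepsilon}$, for inputs from $[0,1]^n$ or from $\{0,1\}^n$. This holds for one output neuron with unit weights and zero bias, hidden weights $\pm1$, and hidden biases equal to an integer that depends only on $\varepsilon$.*

*Proof.* Let $q=\lceil4/\varepsilon\rceil$ and $\varepsilon_0=1/q$. We may assume that $\nu>24q^q$ and $\alpha(G)\ge q$, since otherwise $\alpha(G)$ can be computed in polynomial time.

For each independent set $S$ of exactly $q$ vertices, let $\partial S$ be the set of vertices adjacent to $S$. Introduce a hidden neuron with the excitation

$$\xi_S=y_S+\sum_{i\in S}x_i-\sum_{i\in\partial S}x_i-q . \tag{9}$$

The inputs $x_i$ correspond to the vertices of $G$, with unused ones omitted. The input $y_S$ is connected only to this neuron. The output of the network $\mathcal N_G$ is $f=\sum_SR(\xi_S)$. This network is constructed in polynomial time and has size $N\le4\nu^{q+1}$. We claim that

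$$\max f=\Lambda,\qquad\text{where }\Lambda=\binom{\alpha(G)}{q}. \tag{10}$$

The function $f$ is convex, so its maximum on the cube is attained at a binary input. At a binary input, $R(\xi_S)=1$ if $y_S=1$, $x_i=1$ on $S$, and $x_i=0$ on $\partial S$. Otherwise $R(\xi_S)=0$. The union of all $S$ with $R(\xi_S)=1$ is independent, because its vertices have value $1$ and all their neighbors have value $0$. Hence $f\le\Lambda$.

Conversely, let $x$ be the indicator vector of a largest independent set $I$. Then

$$R(\xi_S)=y_S\ \text{ for }S\subseteq I,\qquad R(\xi_S)=0\ \text{ for }S\not\subseteq I . \tag{11}$$

Setting all $y_S=1$ proves (10).

If $\alpha(G)\le\nu^{1/q}$, then $\Lambda\le\nu$. If $\alpha(G)\ge\nu^{1-1/q}$, then

$$\Lambda\ge\left(\frac{\alpha(G)}q\right)^q\ge\frac{\nu^{q-1}}{q^q}>24\,\nu^{q-2}\ge6\,\nu N^{1-\varepsilon}, \tag{12}$$

where the last inequality uses $(q+1)(1-\varepsilon)\le q-3$. □

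A rounding to $b$ fractional bits is *faithful* if it preserves the multiples of $2^{-b}$ and replaces every other weight by one of the two neighboring multiples. Examples are truncation, rounding to nearest, and every outcome of stochastic rounding. The inputs $y_S$ make the reduction work for all faithful roundings at once.

**Theorem 2.** *Fix $0<\varepsilon<1$ and an integer $b\ge0$. Given $M>0$ and a two-layer NN of size $N$ with one output, whose weights are multiples of $2^{-b-2}$, it is NP-hard to distinguish the following cases:*

1. *$E_{\max}\le M$ for every faithful rounding to $b$ fractional bits.*
2. *$E_{\max}>N^{1-\varepsilon}M$ for every faithful rounding to $b$ fractional bits.*

*This holds even for networks that, under every such rounding, satisfy both Lemma 1(a) with $W=1$ and Lemma 1(b) with $\gamma=1$.*

*Proof.* Let $h=2^{-b}$ and change all output weights of $\mathcal N_G$ to $1+h/4$. A faithful rounding preserves the hidden layer and changes the output weight of neuron $S$ by $\delta_S\in\{-h/4,\,3h/4\}$. Thus $E=|\sum_S\delta_SR(\xi_S)|\le3h\Lambda/4$ by (10).

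Among the $\Lambda$ sets $S\subseteq I$, at least half have the same sign of $\delta_S$. In (11), put $y_S=1$ for these sets and $y_S=0$ for all others. It follows that

$$h\Lambda/8\le E_{\max}\le3h\Lambda/4 . \tag{13}$$

For $M=3h\nu/4$, the inequality $\Lambda\le\nu$ gives case 1, and (12) gives case 2.

The assumption of Lemma 1(a) with $W=1$ is clear from (9). For $S\ne S'$, the coefficient of $y_S$ in $\xi_S-\alpha\xi_{S'}$ equals $1$ for every $\alpha$. Since the hidden weights do not change, Lemma 1(b) applies with $\gamma=1$. □

Consequently, $E_{\max}$ is NP-hard to approximate within $N^{1-\varepsilon}$ for rounding to nearest. The same holds for its expectation under stochastic rounding and for its minimum over all faithful roundings. Unless P = NP, AppMax therefore underestimates the error of some networks by more than this factor, whichever deterministic polynomial-time procedure selects its data points.

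The reduction has two useful variants. First, replace every $y_S$ by the constant $1$ and add all missing edges between consecutive layers with weight zero. The size is still at most $4\nu^{q+1}$, and rounding to nearest gives $E_{\max}=h\Lambda/4$. Thus, for this rounding, the inapproximability holds for fully connected NNs.

Second, for $b\ge2$ the rounding can be confined to the hidden layer. Keep the unit output weights, give $y_S$ the weight $1+h/4$, and use the bias $-q-3/4$. If neuron $S$ has a positive state in either network, then $x_i>1/2$ on $S$ and $x_i<1/2$ on $\partial S$. At most $\Lambda$ sets satisfy this at the same input, and each contributes at most $3h/4$ to the error. The input used in the proof of Theorem 2 still has error at least $h\Lambda/8$, so (13) remains valid.

## 5 Approximating the Maximum Error for Separated Neurons

By Lemma 3, it remains to show that a piece with a large value forces a large error. The difficulty is that other pieces may cancel it. We therefore average $F$ along the hyperplane of its principal function. This preserves the kink of that function, whereas every other group turns into a polynomial of degree at most $r$, up to an error exponentially small in $r$.

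Let $\ell$ be a principal function with $w,s,e,H,\theta$ as in Section 3. Let $z\in H$ satisfy $B(z,\theta/4)\subseteq K$, and put

$$\rho=\frac{\theta}{36},\qquad\tau=\frac{\kappa\rho}{12},\qquad Py=y-\frac{w\cdot y}{\|w\|_1}\,s .$$

Then $w\cdot Py=0$ and $\|Py\|_\infty\le2\|y\|_\infty$. Let $Y\in\mathbb R^n$ have independent coordinates, each of which is the mean of $r+1$ independent uniform variables on $[-\rho,\rho]$. The random point

$$X=z+PY \tag{14}$$

lies in $H$, and $X+te\in B(z,3\rho)\subseteq K$ for $|t|\le\tau$.

**Lemma 4.** *Let $\Phi=A\,\mathbf 1[\lambda>0]$ be an atom of height $h$ such that $\lambda$ is $\kappa$-far from $\ell$. There is an $\mathbb R^m$-valued polynomial $\Pi$ of degree at most $r$ such that*

$$\|\mathbb E\,\Phi(X+te)-\Pi(t)\|\le3\cdot2^{-r}h\quad\text{for }|t|\le\tau .$$

*Proof.* Rescale $\lambda(x)=u\cdot x+u_0$ by a positive factor so that $\|u\|_\infty=1$. If (3) holds, then $\lambda(X)$ is a constant of absolute value at least $\kappa>\tau$. The sign of $\lambda(X+te)$ is then fixed, and the expectation is affine in $t$. If $\lambda\le0$ on $B(z,3\rho)$, the expectation is zero. So assume that (2) holds and that $\lambda(x_0)>0$ for some $x_0\in B(z,3\rho)$.

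For $x\in B(z,3\rho)$, both $x$ and $2x_0-x$ lie in $B(z,9\rho)\subseteq K$, and $\lambda$ is positive at one of them. Since $A(x)=2A(x_0)-A(2x_0-x)$, we obtain

$$\|A(x)\|\le3h\quad\text{for }x\in B(z,3\rho). \tag{15}$$

We have $u\cdot Py=(u-\alpha w)\cdot y$ with $\alpha=u\cdot s/\|w\|_1$. By (2), there is an index $i$ with $|u\cdot Pe_i|\ge\kappa$. Define

$$\zeta=\frac{u\cdot e}{u\cdot Pe_i},\qquad e'=e-\zeta Pe_i .$$

Then $|\zeta|\le1/\kappa$, $u\cdot e'=0$, and $X+te=z+P(Y+t\zeta e_i)+te'$. Denoting the density of one coordinate of $Y$ by $\varphi$, we get

$$\mathbb E\,\Phi(X+te)=\int A(z+Py+te')\,\mathbf 1[\lambda(z+Py)>0]\;\varphi(y_i-t\zeta)\prod_{l\ne i}\varphi(y_l)\,dy . \tag{16}$$

Define $\Pi(t)$ by replacing $\varphi(y_i-t\zeta)$ in (16) with its Taylor polynomial of degree $r-1$ in $t$ at $t=0$. Since $A$ is affine, $\Pi$ has degree at most $r$.

The density $\varphi$ is a convolution of $r+1$ uniform densities on $[-\sigma,\sigma]$, where $\sigma=\rho/(r+1)$. The distributional derivative of each factor has total variation $1/\sigma$. Hence $\varphi^{(r-1)}$ is absolutely continuous and $\int|\varphi^{(r)}|\le\sigma^{-r}$. Using $|t\zeta|\le\rho/12$ and $r!\ge(r/3)^r$, we bound the integral over $y_i$ of the absolute value of the Taylor remainder by

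$$\frac{|t\zeta|^r}{r!\,\sigma^r}\le\left(\frac{r+1}{4r}\right)^r\le2^{-r}.$$

The difference of the two integrands vanishes unless $\|y\|_\infty\le13\rho/12$. For such $y$, we have $\|Py+te'\|_\infty\le13\rho/6+\rho/4<3\rho$. Thus (15) applies and completes the proof. □

The next lemma limits how well a polynomial can imitate a kink. It uses the extremal property of the Chebyshev polynomial $T_r$ [11]: if a real polynomial of degree at most $r$ is bounded by $1$ in absolute value on $[-1,1]$, then its absolute value at any real $t$ with $|t|\ge1$ is at most $T_r(|t|)=\cosh(r\operatorname{arcosh}|t|)$.

**Lemma 5.** *Suppose that $\|\psi-\Pi\|\le M$ on $[-\tau,\tau]$ for a polynomial $\Pi$ of degree at most $r$. Suppose also that $\psi$ equals an affine function $\chi$ on a subinterval $J$ of length at least $\tau/2$. Then $\|\psi(t)-\chi(t)\|\le5M$ for every $t\in[-\tau,\tau]$ within distance $3\eta\theta$ of $J$.*

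*Proof.* By (4), we have $3\eta\theta\le\kappa\theta/(864r^2)=\tau/(2r^2)\le|J|/r^2$. An affine map of $J$ onto $[-1,1]$ therefore takes $t$ to a point of absolute value at most $1+2/r^2\le\cosh(2/r)$. On $J$ we have $\|\Pi-\chi\|\le M$. Apply the extremal property to the composition of $\Pi-\chi$ with each linear functional of norm one. This gives $\|\Pi(t)-\chi(t)\|\le M\cosh2\le4M$, and the triangle inequality completes the proof. □

**Theorem 3.** *Suppose that a $\kappa$-separated representation is given for a two-layer NN of size $N$ and its weight rounding. Then the bound (6), which is computable in deterministic polynomial time, satisfies*

$$E_{\max}\le U\le QE_{\max},\qquad\text{where }Q=\frac{3025N}{\eta}=O\!\left(\frac N\kappa\log^2\frac N\kappa\right).$$

*Moreover, a randomized algorithm finds $x\in K$ with $E(x)\ge E_{\max}/(3Q)$ with probability at least $2/3$, in time polynomial in the instance length and $1/\kappa$.*

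*Proof.* If $V=0$, both claims follow from Lemma 3 by evaluating $E$ on $T_0$. Otherwise, choose a piece with the largest value $v$, and let $\ell$ be its principal function. Note that $V\le2Nv$.

We first choose the point $z$ in (14). If $\ell$ has no partner, let $z=z_0$, $c'=0$, $\Delta=0$, and $d=\eta\theta$. If $\ell$ has a partner, whether in the same piece or not, choose $x^*\in H$ with $|\delta(x^*)|=D$ and let

$$z=\tfrac14z_0+\tfrac34x^*,\qquad\Delta=\delta(X),\qquad d=\min(D/3,\eta\theta).$$

In both cases, $z\in H$ and $B(z,\theta/4)\subseteq K$ by (5) and convexity. In the second case, $|\delta(z)|\ge D/2$. The points $z_0\pm18PY$ lie in $H$, which implies $|\delta(X)-\delta(z)|\le D/18$. Hence $\Delta$ has a fixed sign and

$$D/3\le|\Delta|\le D . \tag{17}$$

Next, we isolate the group of $\ell$. Define

$$\psi(t)=cR(t)+c'\,\mathbb E\,R(t+\Delta),\qquad E_1=\mathbb E\max_{|t|\le\tau}E(X+te).$$

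Up to an affine function of $t$, this group contributes $\psi(t)$ to $\mathbb E\,F(X+te)$. The latter has norm at most $E_1$ for $|t|\le\tau$. By Lemmas 2 and 4, the contribution of each piece $g_j$ from another group is within $36\cdot2^{-r}k_jv_j$ of a polynomial of degree at most $r$. Consequently, on $[-\tau,\tau]$, the function $\psi$ is within

$$M=E_1+72\cdot2^{-r}Nv \tag{18}$$

of a polynomial of degree at most $r$.

We now bound $v$ in terms of $M$. The second term of $\psi$ is affine on $[-\tau,d]$ or on $[-d,\tau]$. This is trivial without a partner and follows from (17) otherwise. Accordingly, $\psi$ equals an affine function on $[-\tau,0]$ or on $[0,\tau]$, and differs from that function by $dc$ at $t=d$ or $t=-d$, respectively. Lemma 5 yields

$$d\,\|c\|\le5M . \tag{19}$$

For a single piece, $\ell$ is not close to a partner, so $d\ge\eta\theta/3$. By (19), we get $v\le15M/\eta$.

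For a double piece, $D\le\eta\theta$ and $d=D/3$, so (19) gives $D\|c\|\le15M$. In this case $\psi$ vanishes on $[-\tau,-\eta\theta]$, an interval of length at least $\tau/2$, and

$$\psi(2\eta\theta)=(2\eta\theta+\mathbb E\Delta)(c+c')-(\mathbb E\Delta)\,c .$$

Lemma 5 and (17) imply $\eta\theta\|c+c'\|\le5M+D\|c\|\le20M$. Hence $v\le20M/\eta+15M$.

For both kinds of pieces, (18) and (4) now give

$$v\le\frac{21M}{\eta}=\frac{21E_1}\eta+\frac{1512N}{2^r\eta}\,v\le\frac{21E_1}{\eta}+\frac v2 .$$

Thus $v\le42E_1/\eta$ and $V\le84NE_1/\eta$. By Lemma 3,

$$U\le(n+1)E_0+\frac{3024N}{\eta}E_1\le Q\max(E_0,E_1)\le QE_{\max}. \tag{20}$$

Finally, we find an input with a large error. Let $Z$ be the maximum of $E$ over $T_0$ and the random segment $\{X+te\mid|t|\le\tau\}$. It can be computed in polynomial time, because $E$ is convex between consecutive points of the segment at which a hidden excitation changes sign. We have $0\le Z\le U$, and $\mathbb EZ\ge U/Q$ by (20). Hence $Z\ge U/(2Q)$ with probability at least $1/(2Q)$. One of $\lceil4Q\rceil$ independent trials therefore succeeds with probability greater than $2/3$.

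The Lipschitz constant of $E$ and the number $Q/U$ are at most exponential in a polynomial of the instance length. Generating the uniform variables to polynomially many bits thus changes $Z$ by at most $U/(6Q)$. The resulting input has error at least $U/(3Q)\ge E_{\max}/(3Q)$. □

**Corollary 1.** *Consider the two-layer NNs and weight roundings that satisfy Lemma 1(a) for a fixed $W\ge1$, or those that satisfy Lemma 1(b) for a fixed $0<\gamma\le1$. In each of these classes, $E_{\max}$ can be approximated in polynomial time within a factor of $O(N\log^2N)$, and it is NP-hard to approximate within $N^{1-\varepsilon}$ for every $0<\varepsilon<1$.*

*Proof.* The algorithm follows from Lemma 1 and Theorem 3. The instances of Theorem 2, rounded to nearest, belong to each of these classes. □

## 6 Conclusion

We strengthened the NP-hardness of the maximum weight-rounding error in two-layer NNs to inapproximability within $N^{1-\varepsilon}$, for any fixed number of fractional bits and all faithful roundings. We proved that this exponent is optimal for hidden layers of fixed precision, and for sufficiently fine roundings of hidden layers with separated directions. The algorithm gives a certified upper bound and, with randomization, an input whose error is within the same order of approximation. Its constants are large and have not been optimized.

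No approximation factor is possible for general three-layer NNs unless P = NP, as follows directly from [7]. Take a two-layer NN without biases, shift its origin to the center of the cube, and feed its rectified output to one more neuron whose weight is changed by the rounding. The maximum error is then nonzero exactly when the original network attains a positive value.

Two questions remain open. The first is whether a factor of $N^{1+o(1)}$ can be achieved for two layers without any separation or precision assumption. The second is whether the number of weights in the upper bound can be replaced by the number of hidden neurons.
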